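# Normalizing a Matrix Product Without Forming It: Compact Bilinear Pooling, Fidelity and Trace Distance in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix square-root normalization is the slowest step of compact bilinear pooling, because it works on an explicitly formed bilinear matrix. We show that this matrix never has to be formed. Let $B=XY^\top$, and let $m$ be the number of nonzero entries of the two factors plus their dimensions. We compute unbiased $D$-dimensional random features of the square-root normalized $B$, with relative variance $O(1/D)$, in expected time $mD\,\mathrm{polylog}(m)$. Up to logarithms, this is the cost of Random Maclaurin without normalization. We also approximate the nuclear norm of $XY^\top$ to relative error $\varepsilon$ in time $m\varepsilon^{-2}\mathrm{polylog}(m/\varepsilon)$, and hence the trace distance and the fidelity of two covariance matrices given by their samples. The algorithms are randomized and use exact real arithmetic. They need no assumption on rank, conditioning, sparsity pattern or cancellation in the product. The main tool is a Newton–Schulz iteration on nested random submatrices, whose multilevel recursion loses no constant factor per level. We combine it with a small diagonal border around $B$ that makes the iteration fast at all scales at once. The logarithmic factors are large, and the results are theoretical.

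## Introduction

Bilinear pooling represents an image by second-order statistics of its local features (Lin, RoyChowdhury, and Maji 2015). Given two streams of $N$ local features, $X\in\mathbb R^{d_1\times N}$ and $Y\in\mathbb R^{d_2\times N}$, it produces

$$B=XY^\top .$$

Write $B=U\Sigma V^\top$, keeping only positive singular values. Its power normalization is

$$B^{[\alpha]}=U\Sigma^\alpha V^\top .$$

In the one-stream case $Y=X$, the matrix $B^{[1/2]}$ is the usual square root, which improves recognition accuracy (Lin and Maji 2017; Li et al. 2018).

Yu, Li, and Li (2021) ask for a feature that is compact, normalized, fast to pool and fast to normalize. Their SRM+ layer sketches a matrix that Newton–Schulz iteration has already normalized. In their timings, pooling takes 7.4 ms and normalization takes 0.8 s. The gap is also asymptotic. For dense $d\times d$ factors, one unnormalized random feature costs $O(d^2)$, while normalization requires full matrix products.

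The same obstacle arises in comparing two feature sets $X$ and $X'$. The trace distance of their bilinear matrices is the nuclear norm $\|XX^\top-X'X'^\top\|_*$. Their fidelity, which determines the Bures–Wasserstein distance, is $\|X^\top X'\|_*$. Each is the nuclear norm of a product that is expensive to form and need not be positive semidefinite. The product may also be arbitrarily smaller than its factors.

We solve these problems in time nearly linear in the size of the factors. Put

$$n=d_1+d_2,\qquad m=\mathrm{nnz}(X)+\mathrm{nnz}(Y)+n+N .$$

All algorithms are randomized, and time counts exact operations on real numbers. The notation $\tilde O$ hides powers of $\log(m/(\varepsilon\delta))$, where $\delta$ bounds failure probabilities and solver errors. There are three contributions.

- **Sampled Newton–Schulz (SNS).** Let $K$ be symmetric, with submatrices that can be applied at a cost additive over their indices. We solve systems in $I+\mathrm iK$ at a cost governed by the largest *diagonal entry* of $|K|=(K^2)^{1/2}$. The standard bound for Krylov methods is governed by $\|K\|$, which can be $n$ times larger (Theorem 1).
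- **SNS+.** We border any product $B$ by diagonal matrices whose size is at most $\varepsilon$ relative to $B$ in every unitarily invariant norm. The resolvents on the imaginary axis, the fractional powers and the polar factor of this one bordered matrix can be applied to a vector, to high accuracy, in time $\tilde O(m/\varepsilon)$ (Theorems 2 and 3).
- **Features and distances.** We obtain unbiased compact features of $B^{[1/2]}$ in expected time $\tilde O(m)$ per coordinate (Theorem 4). We approximate $\|B\|_*$ to relative error $\varepsilon$ in time $\tilde O(m/\varepsilon^2)$, and all unitarily invariant norms of $B$ together in time $\tilde O(m/\varepsilon^5)$ (Theorem 5).

| Method | Output for $B=XY^\top$ | Forms $B$ | Time |
|---|---|---|---|
| Random Maclaurin | unnormalized features | no | $d^2$ |
| Newton–Schulz, then SRM+ ($Y=X$) | normalized features | yes | $d^{\omega}$ |
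| Deflation and polynomials (Musco et al. 2018) | nuclear norm | no | $d^{2.5}$ |
| Dereziński and Sidford (2025), applied to $B$ | nuclear norm | yes | $d^{\omega}$ |
| This paper | normalized features, nuclear norm | no | $d^2$ |

Table 1: Dense $d\times d$ factors and fixed accuracy, with lower-order factors omitted. The third row uses no fast matrix multiplication. The matrix multiplication exponent $\omega$ is at most $9/4$ according to a recent preprint (OpenAI 2026).

## Related Work

Earlier work follows two tracks. The first combines compact pooling with normalization. Gao et al. (2016) compress bilinear features with Random Maclaurin (Kar and Karnick 2012) or Tensor Sketch (Pham and Pagh 2013). MoNet (Gou et al. 2018) first normalizes the local features by an SVD. Mukuta, Machida, and Harada (2019) run Newton–Schulz on their Gram matrix, and Yu, Li, and Li (2021) run it on the bilinear matrix. All three normalizations need a full product or decomposition.

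The second track approximates spectral quantities without an SVD. Musco et al. (2018) reduce spectral sums to ridge regression. Their simplest nuclear norm algorithm uses about $\sqrt n$ matrix-vector products, so it applies to $XY^\top$. Their faster algorithms sample rows of an explicit matrix.

The closest work is that of Dereziński and Sidford (2025). Using recursive preconditioning, they approximate the nuclear norm of an explicit matrix $A$ with $d$ columns in time $\tilde O((\mathrm{nnz}(A)+d^2)\,\mathrm{poly}(1/\varepsilon))$. When $Y=X$, their solvers can be applied to $X$ itself, so the essential case here is $Y\ne X$. Their recursion loses a constant factor at each level. The loss is absorbed when subproblems become cheaper faster than their number grows, and it leaves a subpolynomial overhead in the borderline case. The nuclear norm of a product is such a borderline case, because a $k\times k$ submatrix of a dense product costs $kN$ to apply, rather than $k^2$. Theorem 1 removes the loss per level, and Theorem 2 handles arbitrary sparse factors.

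We also borrow several ideas. Cohen et al. (2015) showed that reweighting a few rows makes uniform sampling effective. Lowering a regularization parameter in stages appears in Kapralov et al. (2014), and estimating leverage scores by random projection is due to Spielman and Srivastava (2011). Our analysis uses the dyadic decomposition of prefix sums, familiar from Dwork et al. (2010). Computing matrix powers by quadrature of resolvents is standard (Hale, Higham, and Trefethen 2008). We remove bias by the method of Rhee and Glynn (2015).

## Random Maclaurin and Newton–Schulz

Let $u_a\in\{\pm1\}^{d_1}$ and $v_a\in\{\pm1\}^{d_2}$, for $a\le D$, be independent and uniform. The matrix form of Random Maclaurin, called RM+ by Yu, Li, and Li (2021), is

$$\Phi_{\mathrm{RM+}}(A)=D^{-1/2}\,(u_a^\top Av_a)_{a\le D}.$$

For one such pair $u,v$, expanding the moments gives

$$\mathrm E[(u^\top Av)(u^\top A'v)]=\langle A,A'\rangle,\qquad \mathrm E(u^\top Av)^4\le 9\|A\|_F^4. \tag{1}$$

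So it suffices to apply the normalized matrix to vectors.

The Newton–Schulz iteration for $A^{-1}$ is $G\leftarrow2G-GAG$. If the iterates are applied to a vector and never formed, each step calls the previous iterate twice. Thus $J$ steps cost about $2^J$ products with $A$, most of them in the early steps. We will run the early steps on small submatrices.

**Notation.** We write $\|A\|$ for the spectral norm. The Ky Fan norm $\|A\|_{(r)}$ is the sum of the $r$ largest singular values, padded with zeros if needed. For $M\succeq0$, put $\|x\|_M^2=x^*Mx$. An *operator of cost $t$* is a fixed linear map, given by a program of additions and scalar multiplications that can be built and run in time $t$. Running the program backward, as in backpropagation, applies the transpose at the same cost up to a constant.

**Submatrices of a product.** The symmetric dilation of $B$ is

$$H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\in\mathbb R^{n\times n}.$$

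Each index $i$ of $H$ corresponds to a row of $X$ or $Y$. Let $c_i$ be one plus the number of nonzeros in that row, and put $c(S)=\sum_{i\in S}c_i$. Then $c([n])\le m$. A submatrix of $B$ involves only the selected rows of the two factors. Hence every $K=EHE$, with $E$ real and diagonal, has the following property:

$$\text{for every }S\subseteq[n],\text{ the submatrix }K_{SS}\text{ is an operator of cost }O(c(S)). \tag{2}$$

The intermediate vector of length $N$ is kept in a scratch array, of which only the touched entries are cleared.

**Two standard tools.** The first is the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le b$ and $\|\sum\mathrm EZ_i^2\|\le v$,

$$\Pr\Big[\Big\|\sum Z_i\Big\|\ge\eta\Big]\le2n\exp\Big(-\frac{\eta^2/2}{v+b\eta/3}\Big).$$

The second is the Johnson–Lindenstrauss (JL) lemma for signs (Achlioptas 2003). Let $A$ have $n$ rows, and let $\Xi$ be a random sign matrix with $q=O(\varepsilon^{-2}\log(n/\delta))$ columns. With probability at least $1-\delta$, every squared row norm of $A\Xi/\sqrt q$ is within a factor $1\pm\varepsilon$ of the corresponding one for $A$.

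## Sampled Newton–Schulz (SNS)

Let $K$ be real symmetric and satisfy (2). Suppose that we know $h\ge1$ such that

$$|K|_{ii}\le h\quad\text{for all }i. \tag{3}$$

Then $\|K\|\le\operatorname{tr}|K|\le nh$. The all-ones matrix attains this bound with $h=1$. Let $J$ be the least positive integer with $2^J\ge10^8J^{11}nh$, and put

$$\eta=10^{-8}J^{-11},\qquad \rho=6\eta^{-2}\ln(8nJ/\delta),\qquad \beta_j=\min(1,\rho h2^{-j}).$$

Thus $J=O(\log(2nh))$ and $2^{-J}\|K\|\le\eta$.

**Algorithm 1: Sampled Newton–Schulz**

1. Draw independent uniform $\xi_i\in[0,1]$. For $1\le j\le J$, let $S_j=\{i:\xi_i\le\beta_j\}$.
2. Let $\Omega_j$ be diagonal, with entries $1/\beta_j$ on $S_j$ and zero elsewhere.
3. Define, without forming them, $G_J=2^{-J}I$ and
$$G_{j-1}=2G_j-\mathrm i\,j\,G_j\,\Omega_jK\,G_j\qquad(j=J,\dots,1). \tag{4}$$
4. Return the operator $G_0$.

Up to the cap at one, the sampling rate doubles at each step of (4). The factor $j$ supplies a small amount of damping. We use $G_0$ as a preconditioner.

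**Theorem 1.** *Let $K$ be real symmetric and satisfy (2) and (3). We can build an operator $Z$ of cost $mh\,\mathrm{polylog}(mh/\delta)$ such that, with probability at least $1-\delta$,*

$$\|Z-(I+\mathrm iK)^{-1}\|\le\delta .$$

The proof uses four lemmas. The first two bound the cost and the sampling error.

**Lemma 1.** *$G_0$ has cost $O\big(m+\sum_j2^jc(S_j)\big)$, once the sets are drawn.*

*Proof.* Put $S_{J+1}=\emptyset$. We show that $G_j=2^{-j}I+\Gamma_jK$, where $\Gamma_j$ is supported on $S_{j+1}\times S_{j+1}$. Take $\Gamma_J=0$, and define $\Gamma_{j-1}b$ by

$$y=\Gamma_jb,\qquad r=-\mathrm ij\,\Omega_j(2^{-j}b+Ky),\qquad \Gamma_{j-1}b=y+2^{-j}r+\Gamma_j(b+Kr).$$

If $b=Kx$, then $r=-\mathrm ij\,\Omega_jKG_jx$. Therefore

$$G_{j-1}x=G_jx+G_j(x+r)=2^{1-j}x+\Gamma_{j-1}b,$$

as required. The sets are nested, so the computation reads and writes only coordinates in $S_j$. It makes two products with $K_{S_jS_j}$ and two calls to $\Gamma_j$. When $S_j$ is empty it returns zero at once. Summing over the recursion tree proves the bound. ∎

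Put $R=(I+|K|)^{1/2}$ and $M_j=R^2+2^jI$.

**Lemma 2.** *With probability at least $1-\delta/4$, for all $j$,*

$$\big\|M_j^{-1/2}(R\Omega_jR-R^2)M_j^{-1/2}\big\|\le\eta. \tag{5}$$

*Proof.* We may assume $\beta_j<1$. Let $a_i$ be the $i$th column of $M_j^{-1/2}R$. Then $\sum a_ia_i^\top\preceq I$, and (3) gives

$$\|a_i\|^2\le2^{-j}(1+h)\le2\beta_j/\rho .$$

The matrix in (5) is $\sum_i((\Omega_j)_{ii}-1)a_ia_i^\top$. Bernstein's inequality applies with $b=v=2/\rho$, and bounds the failure probability by $2ne^{-\rho\eta^2/6}=\delta/(4J)$. ∎

A direct induction on (4) would multiply the error by a constant at each level. We avoid this by writing the whole recursion as one triangular system.

Divide $\{1,\dots,2^J\}$ into dyadic intervals, with $2^j$ intervals at level $j$. For an interval $\mathcal I$, let $\mathcal I^-$ and $\mathcal I^+$ be its left and right halves, and put $e_{\mathcal I}=2^{-J/2}\mathbf 1_{\mathcal I}$. Let $e$ be the unit vector belonging to the whole range. Define

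$$P_j=\sum_{\mathcal I\text{ at level }j}e_{\mathcal I}e_{\mathcal I}^\top,\qquad L_j=\sum_{\mathcal I\text{ at level }j-1}e_{\mathcal I^+}e_{\mathcal I^-}^\top,$$

$$P=\sum_{j=0}^JP_j,\qquad L=\sum_{j=1}^JjL_j+\frac{J+1}2P_J .$$

We have $P_j\preceq2^{-j}I$ and $P_je=2^{-j}e$. Hence $Pe=\mu e$ for some $\mu\in[1,2]$.

Since $L_j+L_j^\top=P_{j-1}-P_j$, summation by parts gives the first relation below. The second follows from $|x^*L_jy|\le\|x\|_{P_j}\|y\|_{P_j}$ and Cauchy–Schwarz:

$$L+L^\top=P,\qquad |x^*Ly|\le2J\,\|x\|_P\|y\|_P. \tag{6}$$

The first relation is the reason for the factor $j$ in (4). It makes the symmetric part of $L$ control all levels together.

Now let

$$\mathcal A=I+\mathrm i\sum_{j=1}^JjL_j\otimes\Omega_jK .$$

This matrix is block lower triangular with identity diagonal blocks. For an interval $\mathcal I$ at level $j$, we claim that compressing the inverse of the principal block $\mathcal A_{\mathcal I\mathcal I}$ by $e_{\mathcal I}\otimes I$ gives $G_j$. This is clear at level $J$. At level $j-1$, the only block joining the two halves is $\mathrm ij\,e_{\mathcal I^+}e_{\mathcal I^-}^\top\otimes\Omega_jK$. Block triangular inversion then gives exactly (4). In particular,

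$$G_0=(e\otimes I)^\top\mathcal A^{-1}(e\otimes I). \tag{7}$$

We first study an unsampled system, one eigenvalue at a time. For real $\lambda$, put

$$Q_\lambda=I+|\lambda|P,\qquad A_\lambda=Q_\lambda^{-1/2}(I+\mathrm i\lambda L)Q_\lambda^{-1/2}.$$

**Lemma 3.** *We have $\|A_\lambda^{-1}\|\le7J$. The function $\phi(\lambda)=e^\top(I+\mathrm i\lambda L)^{-1}e$ satisfies*

$$\frac1{84J^3}\le|(1+\mathrm i\lambda)\phi(\lambda)|\le7J .$$

*Proof.* Fix $z$ and put $p=z^*Pz$. By (6), $z^*Lz=p/2+\mathrm iq$ for a real $q$ with $|q|\le2Jp$. Therefore

$$z^*(I+\mathrm i\lambda L)z=\|z\|^2-\lambda q+\mathrm i\lambda p/2 .$$

Let $a$ be the modulus of this number. The imaginary part gives $|\lambda|p\le2a$. The real part then gives $\|z\|^2\le(1+4J)a$. So $z^*Q_\lambda z\le7Ja$, which means that

$$|w^*A_\lambda w|\ge\|w\|^2/(7J)\quad\text{for all }w .$$

This proves the first claim. Also, (6) gives $\|A_\lambda\|\le2J$. Taking $w=A_\lambda^{-1}e$, we get $\|w\|\ge1/(2J)$ and

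$$\frac1{28J^3}\le|w^*A_\lambda w|=|e^\top A_\lambda^{-1}e|\le7J .$$

Finally, $\phi(\lambda)=e^\top A_\lambda^{-1}e/(1+\mu|\lambda|)$, and $|1+\mathrm i\lambda|/(1+\mu|\lambda|)$ lies in $[1/3,1]$. ∎

**Lemma 4.** *If (5) holds, then $\|(I+\mathrm iK)(G_0-\phi(K))\|\le\zeta$, where $\zeta=294J^4\eta$.*

*Proof.* Put

$$\mathcal Q=I+P\otimes|K|,\qquad \mathcal A_0=I+\mathrm iL\otimes K,\qquad \mathcal A_1=(I\otimes R)\mathcal A(I\otimes R^{-1}).$$

Diagonalizing $K$ and applying Lemma 3 gives $\|\mathcal Q^{1/2}\mathcal A_0^{-1}\mathcal Q^{1/2}\|\le7J$. Moreover,

$$\mathcal A_1-\mathcal A_0=\mathrm i\sum_jj\,L_j\otimes\big[(R\Omega_jR-R^2)KR^{-2}\big]-\mathrm i\frac{J+1}2P_J\otimes K. \tag{8}$$

Expand $L_j$ over its intervals and apply (5) and Cauchy–Schwarz. This gives

$$\big|x^*\big(L_j\otimes(R\Omega_jR-R^2)\big)y\big|\le\eta\|x\|_{P_j\otimes M_j}\|y\|_{P_j\otimes M_j}\le2\eta\|x\|_{\mathcal Q}\|y\|_{\mathcal Q}.$$

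The last step uses $P_j\otimes M_j\preceq P_j\otimes|K|+2I\preceq2\mathcal Q$. The remaining factor $I\otimes KR^{-2}$ is a contraction that commutes with $\mathcal Q$. The last term of (8) has norm at most $J\eta$, and $\mathcal Q\succeq I$. Hence

$$\|\mathcal Q^{-1/2}(\mathcal A_1-\mathcal A_0)\mathcal Q^{-1/2}\|\le3J^2\eta .$$

Since $7J\cdot3J^2\eta\le1/2$, a Neumann series yields

$$\|\mathcal Q^{1/2}(\mathcal A_1^{-1}-\mathcal A_0^{-1})\mathcal Q^{1/2}\|\le2(7J)^2\cdot3J^2\eta=\zeta .$$

Compress this inequality by $e\otimes I$. By (7), the two inverses compress to $RG_0R^{-1}$ and $\phi(K)$. The range of $e\otimes I$ is invariant under $\mathcal Q$, which acts there as $I+\mu|K|\succeq R^2$. It follows that

$$\|R^2(G_0-\phi(K))\|=\|R\,(RG_0R^{-1}-\phi(K))\,R\|\le\zeta .$$

Since $\|(I+\mathrm iK)R^{-2}\|\le1$, the lemma follows. ∎

*Proof of Theorem 1.* The expectation of $\sum_j2^jc(S_j)$ is at most $J\rho hm$. Redraw the sets until this sum is at most $2J\rho hm$, and return zero after $\lceil\log_2(2/\delta)\rceil$ unsuccessful attempts. Each draw is accepted with probability at least $1/2$. So, by Lemma 2, with probability at least $1-\delta$ we accept a draw that satisfies (5). Lemma 1 bounds the cost of $G_0$.

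Let $C=(I+\mathrm iK)G_0$, let $\overline C$ be its entrywise conjugate, and put $g(\lambda)=|(1+\mathrm i\lambda)\phi(\lambda)|^2$. Since $K$ is real, Lemmas 3 and 4 give

$$(84J^3)^{-2}I\preceq g(K)\preceq49J^2I,\qquad \|C\overline C-g(K)\|\le15J\zeta\le\tfrac12(84J^3)^{-2}.$$

Therefore $F=I-C\overline C/(49J^2)$ has $\|F\|\le1-10^{-6}J^{-8}$. Set

$$Z=\frac1{49J^2}\,G_0\overline C\sum_{k<q}F^k,\qquad q=\lceil10^6J^8\ln(1/\delta)\rceil .$$

Then $(I+\mathrm iK)Z=I-F^q$. Since $(I+\mathrm iK)^{-1}$ is a contraction, the error is at most $\delta$. ∎

## From SNS to SNS+

Normalization needs $(I+\mathrm iH/s)^{-1}$ at many scales $s$, and $H/s$ need not satisfy (3) with a small $h$. We repair all scales with one perturbation. For a positive diagonal matrix $T=\operatorname{diag}(T_1,T_2)$, with blocks of sizes $d_1$ and $d_2$, define

$$B_0=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad \widetilde B=\begin{pmatrix}B&T_1\\T_2&0\end{pmatrix},\qquad \widetilde H=\begin{pmatrix}H&T\\T&0\end{pmatrix}.$$

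Both $B_0$ and $\widetilde B$ are $n\times n$. Up to a permutation of coordinates, $\widetilde H$ is the dilation of $\widetilde B$.

Write $r_s(x)=s/(s+\mathrm ix)$ and $\Lambda_s=sI+T^2/s$. Eliminating the added coordinates gives

$$r_s(\widetilde H)=\begin{pmatrix}0&0\\0&I\end{pmatrix}+U_s^\top\big(I+\mathrm i\Lambda_s^{-1/2}H\Lambda_s^{-1/2}\big)^{-1}U_s, \tag{9}$$

where $U_s=\sqrt s\,\Lambda_s^{-1/2}[\,I,\ -\mathrm iT/s\,]$. Note that $U_sU_s^*=I$.

Once $s$ falls below $T_{ii}$, the entry $(\Lambda_s)_{ii}$ starts to grow again, and index $i$ is progressively suppressed. Algorithm 2 chooses the scale at which this happens for each index.

**Algorithm 2: The border of SNS+**

1. Draw a sign matrix $\Xi$ with $q=O(\log(n/\delta))$ columns, and set $\theta^2=2\|H\Xi\|_F^2/q$.
2. Put $\theta_k=2^{-k}\theta$ and $k_*=\lceil\log_2(2n^2)\rceil$. Set every $t_i=0$.
3. For $k=0,\dots,k_*-1$:
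   - Let $V_k=\operatorname{diag}\big(\max(\theta_k,t_i^2/\theta_k)\big)$ and $K_k=V_k^{-1/2}HV_k^{-1/2}$.
   - Estimate every $|K_k|_{ii}$ to additive error $1$.
   - If $t_i=0$ and its estimate is at least $2$, *freeze* $i$ by setting $t_i=\theta_k$.
4. Freeze all remaining indices at $t_i=\theta_{k_*}$.
5. Return $T=\gamma\operatorname{diag}(t_i)$, where $\gamma=\varepsilon/(2k_*+2)$.

We always have $\theta\le\sqrt{2n}\,\|H\|$. By the JL lemma, $\theta\ge\|H\|$ with probability at least $1-\delta/2$. If $\theta=0$, all our algorithms return zero. From now on we assume $B\ne0$.

**Theorem 2.** *Let $0<\varepsilon\le1$. Algorithm 2 runs in time $\tilde O(m)$. With probability at least $1-\delta$, its output has the following properties.*

*(a) $\|\widetilde B-B_0\|_{(r)}\le\varepsilon\|B\|_{(r)}$ for every $r$.*

*(b) All singular values of $\widetilde B$ lie in $[\theta/\kappa,2\theta]$, for a known $\kappa=(n/\varepsilon)^{O(1)}$.*

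*(c) For every $s>0$, we can build an operator of cost $\tilde O(m/\varepsilon)$ that is within $\delta$ of $r_s(\widetilde H)$ in spectral norm, with a further failure probability of at most $\delta$.*

By Fan's dominance theorem (Bhatia 1997), an inequality that holds in all Ky Fan norms holds in every unitarily invariant norm. This applies to (a).

**Lemma 5.** *Let $K$ be symmetric, and let $E$ be diagonal with entries in $[a,b]\subset(0,\infty)$. Then $|EKE|\preceq(b/a)\,E|K|E$.*

*Proof.* We have

$$(EKE)^2\preceq b^2EK^2E\preceq(b/a)^2\,E|K|E^2|K|E=(b/a)^2(E|K|E)^2.$$

The square root is operator monotone. ∎

*Proof of Theorem 2.* Assume that $\theta\ge\|H\|$ and, for the moment, that all estimates are correct. Freezing at step $k$ or later does not change $V_k$. We may therefore define $V_k$ and $K_k$ for all integers $k$ from the final values $t_i$.

**The invariant.** We claim that

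$$|K_k|_{ii}\le12\quad\text{for all }i\text{ and }k. \tag{10}$$

For $k\le0$ we have $\|K_k\|\le1$. For $k\ge0$ we have $K_{k+1}=EK_kE$, where $E_{ii}=1/\sqrt2$ if $i$ is frozen by the end of step $k$, and $E_{ii}=\sqrt2$ otherwise. By Lemma 5, the diagonal entry of a frozen index does not increase. Any other index has $|K_k|_{ii}<3$, and its entry grows by a factor of at most $4$. This proves (10).

**The estimates.** For $K=K_k$, use

$$|K|_{ii}=\frac2\pi\int_0^\infty\ell_i(s)\,ds,\qquad \ell_i(s)=\big[K^2(K^2+s^2I)^{-1}\big]_{ii}.$$

The range $s<1/4$ contributes at most $1/4$. So does the range $s>576n$, because $(K^2)_{ii}\le\|K\|\,|K|_{ii}\le144n$. Cover the remaining range by a geometric grid of ratio $1.001$. Between adjacent nodes, $\ell_i$ changes by a factor of at most $1.001^2$.

The number $\ell_i(s)$ is the squared norm of row $i$ of $I-(I+\mathrm iK/s)^{-1}$. At each of the $O(\log n)$ nodes, apply Theorem 1 with $h=48$ and error at most $10^{-6}/n$. Then estimate the squared row norms within one percent by the JL lemma. The resulting Riemann sum has total error below $1$, and it takes time $\tilde O(m)$.

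Step $k$ needs (10) only for $K_k$, which follows from the correctness of the earlier steps. Induction and a union bound therefore justify our assumption.

**(a).** Suppose that $r$ indices are among those frozen at a step $k<k_*$. Each has $|K_k|_{ii}\ge1$. Ky Fan's maximum principle and $V_k\succeq\theta_kI$ give

$$r\le\|K_k\|_{(r)}\le\|H\|_{(r)}/\theta_k .$$

So the part of $\operatorname{diag}(t_i)$ assigned at step $k$ is dominated by $H$ in every Ky Fan norm. The same holds for the last part, since $n\theta_{k_*}\le\|H\|$. Summing the parts gives

$$\|T\|_{(r)}\le\gamma(k_*+1)\|H\|_{(r)}\le\varepsilon\|B\|_{(r)},$$

where we used $\|H\|_{(r)}\le2\|B\|_{(r)}$. The matrices $T$ and $\widetilde B-B_0$ have the same singular values.

**(b).** The entries of $T$ lie in $[\gamma\theta/(4n^2),\theta]$, and $\|H\|\le\theta$. The claim follows from

$$\widetilde H^{-1}=\begin{pmatrix}0&T^{-1}\\T^{-1}&-T^{-1}HT^{-1}\end{pmatrix}.$$

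**(c).** Choose the integer $k$ with $\theta_k/2<s/\gamma\le\theta_k$. Then $\gamma V_k/2\preceq\Lambda_s\preceq3\gamma V_k$. Hence

$$\Lambda_s^{-1/2}H\Lambda_s^{-1/2}=\gamma^{-1}EK_kE,\qquad E_{ii}^2\in[1/3,2].$$

By Lemma 5 and (10), this matrix satisfies (3) with $h=60/\gamma$. Apply Theorem 1 in (9). The factors $U_s$ and $U_s^\top$ do not amplify the error. ∎

## Fast and Compact Normalization

We now normalize the bordered matrix and compare the result with the normalization of $B$.

**Theorem 3.** *Let $0<\varepsilon\le1$, and fix $\alpha\in[0,1)$. Each construction below succeeds with probability at least $1-\delta$.*

*(a) We can build an operator of cost $\tilde O(m/\varepsilon)$ within $\delta\|B\|^\alpha$ of $\widetilde B^{[\alpha]}$ in spectral norm.*

*(b) For $\alpha=0$, the approximated matrix $\widetilde B^{[0]}$ is orthogonal, and $\langle\widetilde B^{[0]},B_0\rangle\ge(1-\varepsilon)\|B\|_*$.*

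*(c) We can build an operator $S$ of cost $\tilde O(m/\varepsilon^2)$ with $\|S-B^{[1/2]}\|_F\le\varepsilon\|B^{[1/2]}\|_F$.*

The largest possible inner product in (b) is $\|B\|_*$. So (b) gives a nearly optimal orthogonal Procrustes alignment of the two streams, after both are padded with zeros to dimension $n$.

Part (c) needs a signed form of the Powers–Størmer inequality. Such inequalities are known (Ricard 2018), and we include a short proof.

**Lemma 6.** *Let $f(x)=\operatorname{sgn}(x)\sqrt{|x|}$. For symmetric $A$ and $A'$,*

$$\|f(A)-f(A')\|_F^2\le\tfrac8\pi\|A-A'\|_* .$$

*Proof.* For real $a$ and $b$, not both zero,

$$(f(a)-f(b))^2\le\frac{2(a-b)^2}{|a|+|b|}=\frac4\pi\int_0^\infty|r_s(a)-r_s(b)|^2ds .$$

Let $(a_i,x_i)$ and $(b_j,y_j)$ be orthonormal eigenpairs of $A$ and $A'$. Every function $g$ satisfies

$$\|g(A)-g(A')\|_F^2=\sum_{i,j}|g(a_i)-g(b_j)|^2\langle x_i,y_j\rangle^2 .$$

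Therefore

$$\|f(A)-f(A')\|_F^2\le\frac4\pi\int_0^\infty\|r_s(A)-r_s(A')\|_F^2\,ds .$$

The difference inside the integral equals $-(\mathrm i/s)\,r_s(A)(A-A')r_s(A')$. It also has spectral norm at most $1$, since $|r_s(x)-1/2|=1/2$ for real $x$. Its $j$th singular value is thus at most $\min(1,\sigma_j(A-A')/s)$. Finally, $\int_0^\infty\min(1,\sigma^2/s^2)\,ds=2\sigma$. ∎

*Proof of Theorem 3.* (a) The matrix $\widetilde B^{[\alpha]}$ is a block of $\operatorname{sgn}(\widetilde H)|\widetilde H|^\alpha$, and

$$\operatorname{sgn}(x)|x|^\alpha=\frac{2\cos(\pi\alpha/2)}\pi\int_0^\infty s^{\alpha-1}\frac{sx}{s^2+x^2}\,ds .$$

For real $s>0$, the fraction equals $-\operatorname{Im}r_s(x)$. By Theorem 2(b), the integral can be truncated to $\tilde O(1)$ intervals $[a,2a]$, with error at most $\delta\|B\|^\alpha/3$ on the spectrum of $\widetilde H$.

As a function of complex $s$, the fraction is analytic for $\operatorname{Re}s>0$. There it is bounded by $|s|/\operatorname{Re}s$, uniformly in real $x$. Gauss quadrature on each interval therefore converges geometrically, uniformly in $x$, and $\tilde O(1)$ nodes suffice. The coefficients of the resulting sum total at most $(n/(\varepsilon\delta))^{O(1)}\|B\|^\alpha$. Apply Theorem 2(c) at each node with a correspondingly small error.

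(b) The matrix $\widetilde B$ is invertible, so its polar factor is orthogonal. Since $B$ is a submatrix of $\widetilde B$,

$$\langle\widetilde B^{[0]},B_0\rangle\ge\|\widetilde B\|_*-\|\widetilde B-B_0\|_*\ge(1-\varepsilon)\|B\|_* .$$

(c) Run Algorithm 2 with $\varepsilon^2/4$ in place of $\varepsilon$. Lemma 6, applied to the two dilations, gives

$$\|\widetilde B^{[1/2]}-B_0^{[1/2]}\|_F^2\le\tfrac8\pi\|\widetilde B-B_0\|_*\le\tfrac2\pi\varepsilon^2\|B\|_* .$$

Here $\|B\|_*=\|B^{[1/2]}\|_F^2$ and $\sqrt{2/\pi}<0.8$. Let $S$ be the upper left $d_1\times d_2$ block of the operator in (a), built with spectral error at most $\varepsilon\|B\|^{1/2}/(5\sqrt n)$. ∎

The vector $\Phi_{\mathrm{RM+}}(S)$ is already a compact normalized feature, with a small bias. Choosing the accuracy at random removes the bias, and it also removes $\varepsilon$ from the running time.

**Algorithm 3: Unbiased normalized features**

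The sign vectors $u_a,v_a$ are shared by all inputs. All other randomness is fresh for each coordinate and each call. For each pair $(u,v)=(u_a,v_a)$:

1. For $\ell\ge0$, let $z_\ell$ denote $u^\top Sv$, where $S$ comes from Theorem 3(c) with $\varepsilon=2^{-\ell}$ and $\delta=(2^{-\ell}/(3n^2))^4$. Clip $z_\ell$ to $[-n\sqrt\theta,n\sqrt\theta]$, using the $\theta$ of that run. Put $z_{-1}=0$.
2. Draw $\ell\ge0$ with probability $p_\ell=\frac{27}{80}(\ell+1)^24^{-\ell}$.
3. Compute only $z_\ell$ and $z_{\ell-1}$. Output $\Phi_a=(z_\ell-z_{\ell-1})/(p_\ell\sqrt D)$.

When $4^\ell>m^2$, form $\widetilde H$ and compute the resolvents in Theorem 3 by Gaussian elimination.

**Theorem 4.** *Algorithm 3 takes expected time $mD\,\mathrm{polylog}(m)$. Conditional on the shared signs, its mean is $\Phi_{\mathrm{RM+}}(B^{[1/2]})$. Let $\Phi$ and $\Phi'$ be the outputs of two calls, on products $B$ and $B'$ of the same shape. Then*

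$$\mathrm E\langle\Phi,\Phi'\rangle=\langle B^{[1/2]},B'^{[1/2]}\rangle,\qquad \mathrm{Var}\langle\Phi,\Phi'\rangle\le\frac{C_0}D\|B^{[1/2]}\|_F^2\,\|B'^{[1/2]}\|_F^2,$$

*where $C_0$ is an absolute constant.*

*Proof.* Our time bounds also hold on runs that fail. So level $\ell$ costs at most $\min(4^\ell m,m^3)\,(\ell+\log m)^{O(1)}$. Multiplying by $p_\ell$ and summing gives $m\,\mathrm{polylog}(m)$ per coordinate.

Put $b=\|B^{[1/2]}\|_F$ and $z=u^\top B^{[1/2]}v$. On a successful run, the clipping interval contains $z$, so clipping cannot increase the error. On every run $\theta\le\sqrt{2n}\|B\|$, and hence $|z_\ell-z|\le3n^2b$. The operator $S$ is independent of $u$ and $v$. Thus (1) and the choice of $\delta$ give

$$\mathrm E|z_\ell-z|^4\le(9+1)\,2^{-4\ell}b^4 .$$

It follows that $\|z_\ell-z_{\ell-1}\|_{L^4}\le6\cdot2^{-\ell}b$ for all $\ell\ge0$.

Let $w=\sqrt D\,\Phi_a$. The series for $\mathrm E[w\mid u,v]$ converges absolutely and telescopes to $z$. The conditional second moment $\psi=\mathrm E[w^2\mid u,v]$ satisfies

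$$\|\psi\|_{L^2}\le\sum_\ell\frac{\|z_\ell-z_{\ell-1}\|_{L^4}^2}{p_\ell}\le108\,b^2\sum_\ell(\ell+1)^{-2}\le180\,b^2 .$$

The two calls are independent given $u$ and $v$. Therefore $\mathrm E[ww']=\mathrm E[zz']$, which is the required inner product by (1). Also,

$$\mathrm E[w^2w'^2]=\mathrm E[\psi\psi']\le180^2b^2b'^2 .$$

The inner product $\langle\Phi,\Phi'\rangle$ is the average of $D$ independent copies of $ww'$. ∎

## Comparing Two Feature Sets

The same operators give relative-error estimates of the norms of a product.

**Theorem 5.** *Let $B=XY^\top$ and $0<\varepsilon\le1$. Each computation below succeeds with probability at least $1-\delta$.*

*(a) In time $\tilde O(m/\varepsilon^2)$ we can compute $\|B\|_*$ within a factor $1\pm\varepsilon$.*

*(b) In time $\tilde O(m/\varepsilon^5)$ we can compute a diagonal $d_1\times d_2$ matrix whose norm is within a factor $1\pm\varepsilon$ of that of $B$, for every unitarily invariant norm simultaneously.*

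*Proof.* It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. By Theorem 2(a), the Ky Fan norms of $\widetilde B$ and $B$ agree within a factor $1\pm\varepsilon$.

(a) Let $\widetilde S$ approximate $\widetilde B^{[1/2]}$ as in Theorem 3(a), accurately enough that $\operatorname{tr}(\widetilde S^\top\widetilde S)=(1\pm\varepsilon)\|\widetilde B\|_*$. Hutch++ (Meyer et al. 2021) estimates the trace of a positive semidefinite $n\times n$ matrix within a factor $1\pm\varepsilon$, with probability at least $1-\delta$. It uses $q=O(\varepsilon^{-1}\log(2/\delta))$ matrix-vector products and $O(nq^2)$ further operations. Apply it to $\widetilde S^\top\widetilde S$.

(b) We follow the spectral histogram method of Musco et al. (2018). Let $\nu(s)$ count the singular values of $\widetilde B$ that are at least $s$. Take a geometric grid of ratio $1+\varepsilon$ from $\theta/(2\kappa)$ to beyond $2\theta$.

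For each grid point $s$, Theorem 2(c) and symmetrization give a real symmetric operator $A_s$ within $\varepsilon/16$ of

$$I-\operatorname{Re}r_s(\widetilde H)=\widetilde H^2(\widetilde H^2+s^2I)^{-1}.$$

By Weyl's inequality, at most $2\nu(s)$ eigenvalues of $A_s$ exceed $\frac12+\frac\varepsilon{16}$. At least $2\nu((1+\varepsilon)s)$ of them reach $\frac12+\frac{3\varepsilon}{16}$.

The standard polynomial approximation of a step (see Allen-Zhu and Li 2017) gives $\chi:[-1,2]\to[0,1]$ of degree $O(\varepsilon^{-1}\log(n/\varepsilon))$. It is at most $\varepsilon/n$ up to the first threshold and at least $1-\varepsilon$ from the second onward. Estimate $\frac12\|\chi(A_s)\|_F^2$ within a factor $1\pm\varepsilon$ by the JL lemma, and replace estimates below $1/2$ by zero.

For any $s>0$, let $\hat\nu(s)$ be the estimate at the first grid point not below $s$, or zero if there is none. Then

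$$(1-O(\varepsilon))\,\nu((1+\varepsilon)^2s)\le\hat\nu(s)\le(1+O(\varepsilon))\,\nu(s).$$

Define the nonincreasing sequence

$$\hat\sigma_r=\int_0^\infty\big[\min(r,\hat\nu(s))-\min(r-1,\hat\nu(s))\big]\,ds .$$

Since $\|\widetilde B\|_{(r)}=\int_0^\infty\min(r,\nu(s))\,ds$, we obtain $\sum_{j\le r}\hat\sigma_j=(1\pm O(\varepsilon))\|B\|_{(r)}$ for all $r$. Place the first $\min(d_1,d_2)$ of these numbers on the diagonal and apply Fan's dominance theorem.

There are $\tilde O(1/\varepsilon)$ grid points and $\tilde O(1/\varepsilon^2)$ probes for each. Each probe makes $\tilde O(1/\varepsilon)$ calls of cost $\tilde O(m/\varepsilon)$. ∎

**Corollary 1.** *Let $C=XX^\top$ and $C'=X'X'^\top$ have the same size. Let $m$ be the total number of nonzeros, rows and columns of $X$ and $X'$. In time $\tilde O(m/\varepsilon^2)$, with probability at least $1-\delta$, we can compute both*

$$\|C-C'\|_*\qquad\text{and}\qquad F=\operatorname{tr}\big(C^{1/2}C'C^{1/2}\big)^{1/2}$$

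*within a factor $1\pm\varepsilon$. This gives the squared Bures–Wasserstein distance $\operatorname{tr}C+\operatorname{tr}C'-2F$ to additive error $2\varepsilon F$.*

*Proof.* We have $C-C'=[X,X'][X,-X']^\top$. The polar decompositions of $X$ and $X'$ give $F=\|C^{1/2}C'^{1/2}\|_*=\|X^\top X'\|_*$. Apply Theorem 5(a) to these two products. ∎

**Remark 1.** The proofs use the factors only through (2). Theorems 2–5 therefore hold for every matrix whose dilation satisfies (2), with known costs $c_i\ge1$ of total at most $m$. Examples include a sparse matrix plus a product, and the lower triangular part of a product, whose submatrices can be applied by prefix sums.

## Conclusion

In exact arithmetic, square-root normalization adds only polylogarithmic factors to the expected cost of Random Maclaurin, for one stream or two. The same method gives the trace distance and the fidelity of two feature sets to relative error in nearly linear time. It rests on a Newton–Schulz recursion whose sample doubles with each step, and on a diagonal border that makes uniform sampling valid at every scale.

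Several limits remain. We did not optimize the logarithms, whose exponent exceeds thirty, and we claim no speed-up at the feature sizes used in current networks. We have not analyzed rounding errors. Our guarantee for the Bures–Wasserstein distance is additive. Finally, products of three factors need not satisfy (2) with $m$ equal to their input size, and we leave their complexity open.
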